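# The Optimal Cost of Nested Value-at-Risk Estimation in Any Number of Sampling Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants independent of $r$, the minimax expected cost of estimating the value-at-risk (VaR) of a conditional expectation from black-box simulations ordered in $r$ rounds. The loss density is assumed bounded below and Hölder on a known interval around the VaR, with moment conditions on the loss and on the conditional variance. For Lipschitz densities and fixed $r$, a root mean square error $\varepsilon$ costs $\varepsilon^{-2-1/(2^{r+1}-2)}$, which gives the exponents $5/2,\ 13/6,\ 29/14,\dots$ Unlimited rounds give $\varepsilon^{-2}|\ln\varepsilon|^2$, and $\log_2|\ln\varepsilon|-O(1)$ rounds are necessary and sufficient to reach this order. The upper bound comes from a multilevel stochastic approximation scheme. The lower bound covers every algorithm that visits each scenario at most $r$ times. Under the same assumptions, a partial moment of order $\nu\in[0,1]$ costs $\varepsilon^{-2}$ in $r$ rounds if and only if $\nu>1/(2^{r+1}-2)$.

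## Introduction

Let the loss of a portfolio be

$$\boxed{X=\mathbb E[\psi(Y,Z)|Y],}\quad Y\perp\!\!\!\perp Z,$$

where only the cash flow $\psi(Y,Z)$ can be simulated. Given $\alpha\in(0,1)$ and $\nu\in[0,1]$, the targets are the VaR $\xi_\star$, the expected shortfall (ES) $\chi_\star$ and the partial moment $m_\nu$:

$$\boxed{\mathbb P(X\le\xi_\star)=\alpha,\quad \chi_\star=\mathbb E[X|X>\xi_\star],\quad m_\nu=\mathbb E[X^\nu\mathbf 1_{X>0}].}$$

According to Crépey, Frikha and Louzi [3], nested stochastic approximation computes the VaR to root mean square error (RMSE) $\varepsilon$ at cost $\varepsilon^{-3}$. Their multilevel version costs $\varepsilon^{-5/2}$ in its most favorable framework. Both fix all sample sizes in advance, so all their simulations can run in parallel.

Following [6, 2], one can give more inner samples to the scenarios that lie near the threshold. This brings the cost down to $\varepsilon^{-2}|\ln\varepsilon|^2$ for a loss probability [5] and to $\varepsilon^{-2}|\ln\varepsilon|^{5/2}$ for the VaR [4]. These schemes must wait for results before ordering further simulations. In [5], the sample size of a scenario is doubled up to order $|\ln\varepsilon|$ times. In [4], each refinement is centered on the current iterate.

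We determine how much of this interaction is needed. For black-box simulation, under local regularity of the density and moment conditions (Assumption 1), we find the optimal order of the cost for every number of rounds. To our knowledge, it was not known for any $1<r<\infty$.

## Nested Simulation when the Rounds Are Limited

Let $Y_1,Y_2,\dots$ be iid scenarios, treated as opaque labels. A *visit* selects a scenario $i$ and a batch size $K\ge1$. It returns $K$ values $\psi(Y_i,Z^{(k)})$, with fresh copies of $Z$, at cost $K$. An algorithm makes finitely many visits, chosen from its own randomness and the values already seen. Other computations are free.

An algorithm has *$r$ rounds* if its visits form $r$ successive groups, where each group is chosen before any of its values is seen and visits each scenario at most once. The case $r=\infty$ means no restriction. The schemes of [3] have one round, since their recursions can be run after all the simulations.

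**Assumption 1.** Fix $s\ge0$ and $A\ge A_0(\alpha,s)$, and let $\sigma=\max\big(1,\operatorname{Var}(\psi(Y,Z)|Y)^{1/2}\big)$.

1. $\xi_\star\in[-1,1]$. On $[-2,2]$, the law of $X$ has a density $f$ with $f\ge1/A$ and $\|f\|_{C^s}\le A$.
2. $\mathbb E[X^2]+\mathbb E[\sigma^{12}]\le A$, and $\mathbb E[\sigma^{12}|X]\le A$ on $\{|X|\le2\}$.

Here $C^s$ is the Hölder class, with $s=0$ meaning bounded and $s=1$ meaning bounded and Lipschitz. The constant $A_0$ is large enough for the class to contain the Gaussian models used in the lower bound.

Let $\mathrm{Cost}_r(\varepsilon)$ be the infimum of the worst-case expected cost over the $r$-round algorithms whose RMSE is at most $\varepsilon$ on every model satisfying Assumption 1. Set $a_r=1/(2^r-1)$, $a_\infty=0$, and

$$\Lambda_{r,\nu}(\delta)=1+\int_\delta^1x^{\nu-a_r/2-1}\,dx,\qquad \Lambda_r=\Lambda_{r,0}.$$

Throughout, $\varepsilon_0$ and the constants in $\lesssim$ and $\asymp$ depend only on $\alpha,s,A,\nu$. **They do not depend on $r$.**

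**Theorem 1.** Under Assumption 1, for all $\varepsilon\le\varepsilon_0$ and $1\le r\le\infty$,

$$\boxed{\mathrm{Cost}^{\mathsf{VaR}}_r(\varepsilon)\asymp\varepsilon^{-2}\,\Lambda_r\big(\varepsilon^{\frac1{1+s}}\big)^2.}$$

The lower bound holds for every algorithm that visits each scenario at most $r$ times, whatever its number of rounds, and even when the inner noise is standard Gaussian.

Evaluating the integral gives

$$\mathrm{Cost}^{\mathsf{VaR}}_r(\varepsilon)\asymp\begin{cases}4^r\,\varepsilon^{-2-\frac1{(1+s)(2^r-1)}}&\text{if }2^r\le|\ln\varepsilon|,\\[2pt] \varepsilon^{-2}|\ln\varepsilon|^2&\text{if }2^r\ge|\ln\varepsilon|.\end{cases}$$

Moreover, $\mathrm{Cost}^{\mathsf{VaR}}_r/\mathrm{Cost}^{\mathsf{VaR}}_\infty\asymp((e^x-1)/x)^2$ with $x=a_r|\ln\varepsilon|/(2+2s)$. This ratio stays bounded if and only if $r\ge\log_2|\ln\varepsilon|-O(1)$.

**Theorem 2.** Under Assumption 1, for all $\nu\in[0,1]$, $\varepsilon\le\varepsilon_0$ and $1\le r\le\infty$,

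$$\boxed{\mathrm{Cost}^{m_\nu}_r(\varepsilon)\asymp\varepsilon^{-2}\,\Lambda_{r,\nu}\big(\varepsilon^{\frac1{1+s+\nu}}\big)^2,\qquad \mathrm{Cost}^{\mathsf{ES}}_r(\varepsilon)\asymp\varepsilon^{-2}.}$$

The lower bounds again hold with at most $r$ visits per scenario.

For fixed $r$, the cost of $m_\nu$ is thus of order $\varepsilon^{-2}$ if and only if $\nu>a_r/2$. In particular, for finite $r$, the moment of order $a_r/2$ has this cost in $r+1$ rounds but not in $r$ rounds. The ES rate already appears in [5] under other assumptions, and is included for comparison.

**Related Results.** Two-stage screening of scenarios is used for the ES in [7]. Doubly exponential schedules are familiar from parallel comparison problems [15] and batched bandits [12]. Lower bounds that treat scenarios one at a time are developed in [8].

For convex payoffs, [11] compares preassigned and fully adaptive sampling. It uses randomized screening and multiscale alternatives, for which it credits preprints of Dewasurendra. Both ideas appear below. The sequential lower bound with exponent $5/2$ for the median in [16] concerns a larger class, whose density is controlled only within $O(\sqrt\varepsilon)$ of the median.

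## Multilevel Innovations in r Rounds

Write $\delta_\ell=2^{-\ell}$. Since $\nu-a_r/2\in[-\frac12,1]$, we have, for $\delta\in(0,1]$,

$$\Lambda_{r,\nu}(\delta)\asymp\sum_{\ell\ge0:\ \delta_\ell\ge\delta}\delta_\ell^{\nu-a_r/2},\qquad \delta^{\nu-a_r/2}\lesssim\Lambda_{r,\nu}(\delta)\asymp\Lambda_{r,\nu}(\delta/2).\tag{1}$$

Splitting on $\{|X|\le2\}$ gives, for $\xi\in[-1,1]$ and $w>0$,

$$\mathbb E\big[\sigma^{12}(1+|X-\xi|/w)^{-2}\big]\le2A^2w+A\min(1,w^2)\lesssim w.\tag{2}$$

**Levels.** Let $g(x)=x^\nu\mathbf 1_{x>0}$. Take a smooth function $G$ equal to $g$ outside $[-\frac12,\frac12]$. By adding a smooth function supported in this interval, we arrange that $\int(g-G)(u)u^j\,du=0$ for all integers $0\le j<s$. Put $G_\ell(x)=\delta_\ell^\nu G(x/\delta_\ell)$. By homogeneity of $g$ and Taylor's formula, for $\xi\in[-1,1]$,

$$\big|\mathbb E[(g-G_\ell)(X-\xi)]\big|=\delta_\ell^{1+\nu}\Big|\int(g-G)(u)f(\xi+\delta_\ell u)\,du\Big|\le C\delta_\ell^{1+s+\nu}.\tag{3}$$

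Set $e_0=G$ and $e_\ell=G_\ell-G_{\ell-1}$. For $\ell\ge1$, the function $e_\ell$ vanishes outside $[-\delta_\ell,\delta_\ell]$ and satisfies $\|e_\ell^{(j)}\|_\infty\lesssim\delta_\ell^{\nu-j}$ for $j=0,1,2$. The first two derivatives of $e_0$ are bounded.

**Inner Estimates.** As in [10], for $0<\rho\le1$ let $\widetilde X(\rho)$ be the median of nine independent averages of $\lceil\rho^{-2}\rceil$ cash flows from one scenario. Its cost is at most $18\rho^{-2}$. It can deviate from $X$ by more than $u\sigma\rho$ only if five of the averages do. By Chebyshev's inequality, this has conditional probability at most $126u^{-10}$. Hence

$$\mathbb E\big[|\widetilde X(\rho)-X|^8\big|Y\big]\lesssim(\sigma\rho)^8.\tag{4}$$

**Lemma 1.** Let $\ell\ge0$ and $\delta=\delta_\ell$. One visit, of expected size $O(\delta^{-2})$ and with size drawn independently of the scenario, yields a random function $D_\ell$ with the following properties. For $\xi\in[-1,1]$ and $t=1+|X-\xi|/\delta$,

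$$\mathbb E[D_\ell(\xi)|Y]=e_\ell(X-\xi),\qquad \mathbb E[D_0(\xi)^2]\lesssim1,\qquad \mathbb E[D_\ell(\xi)^2|Y]\lesssim\delta^{2\nu}\sigma^{10}t^{-4}\quad(\ell\ge1).$$

*Proof.* For $k\ge0$, let $M_k=\widetilde X(2^{-k}\delta)$, and let $\bar X_k$ be an average of $\lceil4^k\delta^{-2}\rceil$ cash flows. All of these are independent given $Y$. Consider the tangent lines

$$T_k(x)=e_\ell(M_k-\xi)+e_\ell'(M_k-\xi)(x-M_k),\qquad T_{-1}=0.$$

Following the randomization of [13], draw $k$ with probability $q_k=\frac78 8^{-k}$. Simulate only $M_k$, $\bar X_k$ and, if $k\ge1$, $M_{k-1}$. Return

$$D_\ell(\xi)=(T_k-T_{k-1})(\bar X_k)/q_k.$$

The simulations do not depend on $\xi$. Their expected cost is $\lesssim\sum_kq_k4^k\delta^{-2}\lesssim\delta^{-2}$.

Let $R=1+2^k(|M_k-X|+|M_{k-1}-X|)/\delta$, omitting $M_{-1}$, and let $R'=1+2^k|\bar X_k-X|/\delta$. Taylor's formula gives

$$|T_k(X)-e_\ell(X-\xi)|\lesssim\delta^{\nu-2}|M_k-X|^2.$$

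For $k\ge1$, the slopes of $T_k$ and $T_{k-1}$ differ by $\lesssim\delta^{\nu-2}|M_k-M_{k-1}|$. The slope of $T_0$ is $\lesssim\delta^{\nu-1}$ in absolute value. Therefore

$$|(T_k-T_{k-1})(\bar X_k)|\lesssim\delta^\nu4^{-k}R^2R'+\mathbf 1_{k=0}|e_\ell(X-\xi)|.$$

Since $|e_0(x)|\lesssim1+|x|$ and $\sum_k16^{-k}/q_k<\infty$, the bound for $D_0$ follows from (4) and Assumption 1.

For $\ell\ge1$, the last term is $\lesssim\delta^\nu\mathbf 1_{k=0}$. Moreover, the left side vanishes unless one of the medians lies within $\delta$ of $\xi$, which forces $t\le2R$. It is thus $\lesssim\delta^\nu4^{-k}t^{-2}R^4R'$. Given $Y$, the variables $R$ and $R'$ are independent, with $\mathbb E[R^8|Y]\lesssim\sigma^8$ and $\mathbb E[R'^2|Y]\lesssim\sigma^2$. This proves the second moment bound.

Finally, $T_k-T_{k-1}$ is affine and $\bar X_k$ is conditionally unbiased. So the conditional mean of $D_\ell(\xi)$ is the absolutely convergent sum $\sum_k\mathbb E[T_k(X)-T_{k-1}(X)|Y]=e_\ell(X-\xi)$. ∎

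**Screening Schedule.** Fix a finite $r$ and write $a=a_r$. For $0\le i\le r$ and $\delta\in(0,1]$, define resolutions and windows by

$$\boxed{\theta_i=(1+a)(1-2^{-i}),\qquad \rho_i(\delta)=4^{r-i}\delta^{\theta_i},\qquad w_i(\delta)=2^{r-i}\rho_i(\delta).}$$

Then $\rho_0>1$, $\rho_r=\delta$ and $2\theta_i-\theta_{i-1}=1+a$. Consequently

$$w_{i-1}\,\rho_i^{-2}=8\cdot2^{-(r-i)}\,\delta^{-1-a},\qquad1\le i\le r.\tag{5}$$

The powers of $\delta$ balance the costs of the rounds. The geometric factors keep the constants independent of $r$.

Let $c_1,\dots,c_{r-1}\in[-1,1]$ be given centers, where $c_i$ is needed only once round $i$ is over. For a level $\ell$, take $\delta=\delta_\ell$, a new scenario and an independent uniform variable $U$ on $(0,1)$.

- In round $i<r$, provided the scenario has not been discarded, set $p_i=1$ if $\rho_i>1$. Otherwise simulate a fresh $\widetilde X(\rho_i)$ and set
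$$p_i=\min\big(1,\ w_i^2/(\widetilde X(\rho_i)-c_i)^2\big).$$
Discard the scenario if $U>p_i$.
- In round $r$, return $W_\ell=0$ if the scenario was discarded. Otherwise return $W_\ell=D_\ell/p$, where $p=\min(1,p_1,\dots,p_{r-1})$ and $D_\ell$ uses fresh samples.

**Lemma 2.** This procedure has expected cost $\lesssim\delta^{-1-a}$. For $\xi\in[-1,1]$,

$$\mathbb E[W_\ell(\xi)]=\mathbb E[e_\ell(X-\xi)],\qquad\mathbb E[W_\ell(\xi)^2]\lesssim\delta^{1+2\nu}\Big(1+\sum_{i=1}^{r-1}\frac{(\xi-c_i)^2}{w_i^2}\Big).$$

*Proof.* For the analysis, regard all the $\widetilde X(\rho_i)$ with $\rho_i\le1$ as generated. Given these and $Y$, the scenario survives with probability $p>0$. Hence $W_\ell$ has the same mean as $D_\ell$, and

$$\mathbb E[W_\ell(\xi)^2|Y]=\mathbb E[p^{-1}|Y]\,\mathbb E[D_\ell(\xi)^2|Y].$$

For $\ell=0$ no screening takes place, and Lemma 1 applies directly. For $\ell\ge1$, use

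$$p^{-1}\le1+\sum_{i<r:\ \rho_i\le1}\frac{(\widetilde X(\rho_i)-c_i)^2}{w_i^2}.$$

Since $w_i=2^{r-i}\rho_i\ge2^{r-i}\delta$, (4) gives

$$\mathbb E[p^{-1}|Y]\lesssim\sigma^2+t^2+\sum_{i=1}^{r-1}\frac{(\xi-c_i)^2}{w_i^2}.$$

Multiplying by $\delta^{2\nu}\sigma^{10}t^{-4}$ and applying (2) proves the second moment bound.

When $\rho_i\le1$, the triangle inequality gives

$$p_i\le4\Big(1+\frac{|\widetilde X(\rho_i)-c_i|}{w_i}\Big)^{-2}\le4\Big(1+\frac{|X-c_i|}{w_i}\Big)^{-2}\Big(1+\frac{|\widetilde X(\rho_i)-X|}{w_i}\Big)^2.$$

So $\mathbb E[p_i]\lesssim w_i$ by (4) and (2). When $\rho_i>1$, we have $w_i>1$. In all cases, round $i$ is reached with probability $\lesssim w_{i-1}$, and it then has expected cost $\lesssim\rho_i^{-2}$. Summing (5) over $i$ concludes the proof. ∎

**The Innovation.** Fix $L\ge0$. Draw $\ell\in\{0,\dots,L\}$ with probability $\pi_\ell$ proportional to $\delta_\ell^{1+\nu+a/2}$, and set $H=W_\ell/\pi_\ell$. The normalizing sum lies in $[1,2]$.

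Write $\Lambda=\Lambda_{r,\nu}(\delta_L)$ and $\bar w_i=w_i(\delta_L)$, and note that $\bar w_i\le w_i(\delta_\ell)$ for $\ell\le L$. Lemma 2 and (1) give, for $\xi\in[-1,1]$,

$$\boxed{\mathbb E[H(\xi)]=\mathbb E[G_L(X-\xi)],\quad\mathbb E[H(\xi)^2]\lesssim\Lambda\Big(1+\sum_{i=1}^{r-1}\frac{(\xi-c_i)^2}{\bar w_i^2}\Big),\quad\mathbb E[\mathrm{cost}]\lesssim\Lambda.}\tag{6}$$

Any number of independent copies of $H$ can be simulated in the same $r$ rounds.

## Stochastic Approximation Driven by These Innovations

We now prove the upper bounds. It suffices to treat finite $r$, because $\Lambda_{r,\nu}(\delta)\to\Lambda_{\infty,\nu}(\delta)$ as $r\to\infty$.

**VaR Focused Parametrization.** Take $\nu=0$ and put $\Phi_r(\varepsilon)=\varepsilon^{-2}\Lambda_r(\varepsilon^{1/(1+s)})^2$. By induction on $r$, we construct for every $\varepsilon\in(0,1)$ an $r$-round estimator with values in $[-1,1]$, RMSE at most $\varepsilon$ and expected cost at most $C_0\Phi_r(\varepsilon)$.

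*Step 1. Centers.* The VaR is unknown, so the centers have to be learned during the same rounds. Let $\delta=\varepsilon^{1/(1+s)}$ and $\varepsilon_i=\rho_i(\delta)$ for $0\le i<r$.

If $\varepsilon_i\ge1$, which is the case for $i=0$, set $c_i=0$. Otherwise, let $c_i$ be the $i$-round estimator of accuracy $\varepsilon_i$, run on separate scenarios during rounds $1,\dots,i$. In both cases $c_i$ is available in time and $\mathbb E[(c_i-\xi_\star)^2]\le\varepsilon_i^2$.

*Step 2. Recursion.* Let $L\ge0$ be the least integer for which the bound $b=C\delta_L^{1+s}$ in (3) satisfies $4A^2b^2\le\varepsilon^2$. Then $\delta_L\asymp\delta$, so $\varepsilon_i\lesssim2^{-(r-i)}\bar w_i$.

Simulate $n$ innovations $H_0,\dots,H_{n-1}$, which are iid given the centers. After the last round, run the projected version of the recursion of [1]:

$$\boxed{\xi_0=c_{r-1},\qquad\xi_{k+1}=\Pi_{[-1,1]}\big(\xi_k-\gamma_k(1-\alpha-H_k(\xi_k))\big).}$$

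Write $\Delta_k=\mathbb E[(\xi_k-\xi_\star)^2]$ and $w=\bar w_{r-1}$. We have $\sum_{i=1}^{r-1}\varepsilon_i^2/\bar w_i^2\lesssim1$ and $\sum_{i=1}^{r-1}\bar w_i^{-2}\le2w^{-2}$. Applying (6) conditionally on the centers and on $\xi_k$ therefore gives

$$\mathbb E[(1-\alpha-H_k(\xi_k))^2]\le v(1+\Delta_k/w^2),$$

with a deterministic $v\asymp\Lambda$ that does not depend on $k$ or on the step sizes. Choose

$$\gamma_k=\frac{2A}{k+k_0},\qquad k_0=2+\frac{4A^2v}{w^2}.$$

Let $F$ be the cdf of $X$. The conditional mean of $1-\alpha-H_k(\xi_k)$ is within $b$ of $F(\xi_k)-\alpha$. On $[-1,1]$ we have $(\xi-\xi_\star)(F(\xi)-\alpha)\ge(\xi-\xi_\star)^2/A$. Using $\gamma_kv/w^2\le1/(2A)$ and $2b\sqrt{\Delta_k}\le\Delta_k/(2A)+2Ab^2$, we obtain

$$\begin{aligned}\Delta_{k+1}&\le\Delta_k-\frac{2\gamma_k}A\Delta_k+2\gamma_kb\sqrt{\Delta_k}+\gamma_k^2v\Big(1+\frac{\Delta_k}{w^2}\Big)\\&\le\Big(1-\frac2{k+k_0}\Big)\Delta_k+\frac{4A^2b^2}{k+k_0}+\frac{4A^2v}{(k+k_0)^2}.\end{aligned}$$

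Since $(m-1)/m^2\le1/(m+1)$ for $m>0$, induction on $k$ yields

$$\Delta_k\le2A^2b^2+\frac B{k+k_0},\qquad B=\max(k_0\Delta_0,\,4A^2v).$$

As $\Delta_0\lesssim\min(1,w^2)$, we have $B\lesssim\Lambda$. A choice $n\asymp\Lambda\varepsilon^{-2}$ thus gives $\Delta_n\le\varepsilon^2$. By (6) and (1), the innovations have expected cost at most $C_1\Phi_r(\varepsilon)$. The constant $C_1$ depends neither on $r$ nor on $C_0$.

*Step 3. Cost of the centers.* Let $1\le i<r$ with $\varepsilon_i<1$, and write $\theta=\theta_i$. Then $\theta=(1+a_r)/(1+a_i)\le1$, so $\theta a_i=a_r+1-\theta$. The substitution $x=y^\theta$ gives

$$\Lambda_i(\delta^\theta)=1+\theta\int_\delta^1y^{-1-a_r/2-(1-\theta)/2}\,dy\le\delta^{-(1-\theta)/2}\Lambda_r(\delta).$$

Since $\varepsilon_i^{1/(1+s)}\ge\delta^\theta$ and $\delta\ge\varepsilon$, it follows that

$$\Phi_i(\varepsilon_i)\le16^{-(r-i)}\delta^{-1-\theta}\Lambda_r(\delta)^2\le16^{-(r-i)}\Phi_r(\varepsilon).$$

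The total expected cost is at most $(C_1+C_0/15)\Phi_r(\varepsilon)$. The induction closes with $C_0=15C_1/14$. ∎

**Partial Moment Parametrization.** Take all $c_i=0$. Choose $\delta_L\asymp\varepsilon^{1/(1+s+\nu)}$ so that the bias (3) is at most $\varepsilon/2$, and average $n\asymp\Lambda\varepsilon^{-2}$ copies of $H(0)$. By (6), this achieves RMSE $\varepsilon$ at expected cost $\lesssim\varepsilon^{-2}\Lambda^2$. ∎

**ES Focused Parametrization.** By [14], $\chi_\star$ is the minimum of

$$V(\xi)=\xi+\frac1{1-\alpha}\mathbb E[(X-\xi)^+],$$

attained at $\xi_\star$. As $V''=f/(1-\alpha)$ is bounded on $[-1,1]$, we have $0\le V(\xi)-\chi_\star\lesssim(\xi-\xi_\star)^2$ there.

Let $\hat\xi$ be the median of nine independent one-round VaR estimators of accuracy $\sqrt\varepsilon$. Its expected cost is $\lesssim\varepsilon^{-3/2}$. The argument for (4) gives $\mathbb E[(\hat\xi-\xi_\star)^4]\lesssim\varepsilon^2$.

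In the same round, simulate $n\asymp\varepsilon^{-2}$ independent innovations with $r=\nu=1$ and bias at most $\varepsilon$. Here $\Lambda\le3$, and the sum in (6) is empty. The estimator $\hat\xi+\frac1{(1-\alpha)n}\sum_kH_k(\hat\xi)$ therefore has RMSE $\lesssim\varepsilon$ and expected cost $\lesssim\varepsilon^{-2}$. Rescaling $\varepsilon$ concludes the proof. ∎

## Optimality of These Schemes

Let $\phi$ be the standard normal density, and let $\zeta\sim\mathcal N(0,1)$. We use models in which the cash flows of a scenario are $X$ plus iid standard normal noise. Under the reference model $\mathbb P_0$, the loss has density $f_0=\phi(\cdot-\mu)$, where $\mu$ is chosen so that $\xi_\star=0$. Put

$$\omega(z)=\frac1{1+z^2},\qquad\beta_k=1+\frac{a_k}2\in\Big[1,\frac32\Big].$$

**Lemma 3.**

1. Let $\eta$ be bounded and odd, with $|\eta(x)|\le|x|^{-\beta}$ for some $\beta\in[1,\frac32]$. Then, for $t>0$ and $z\in\mathbb R$,
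$$\mathbb E\big[\eta\big((z+\zeta)/\sqrt t\big)\big]^2\lesssim t^\beta\omega(z).$$
2. For $u\ge1$ and $z\in\mathbb R$,
$$\mathbb E\big[\omega\big(uz+\sqrt{u^2-1}\,\zeta\big)\big]\lesssim\omega(z)/u.$$

*Proof.* 1. By oddness, the expectation is at most

$$t^{\beta/2}\int_0^\infty y^{-\beta}|\phi(y-z)-\phi(y+z)|\,dy$$

in absolute value. For $y\le1$, the difference is $\lesssim y/(1+|z|)$, and $\int_0^1y^{1-\beta}dy\le2$. For $y\ge1$, use $y^{-\beta}\le y^{-1}\le2(1+|y\mp z|)/(1+|z|)$. The integral is thus $\lesssim1/(1+|z|)$.

2. Let $v=\sqrt{u^2-1}$ and $z'=uz+v\zeta$. If $u\le2$, use $\omega(z')\le2\omega(z)(1+v^2\zeta^2)$.

Suppose $u>2$, so that $u/2\le v\le u$. The density of $z'$ is at most $1/v$ and $\int\omega=\pi$, which settles the case $|z|\le1$. For $|z|>1$, we have $\omega(z')\le4/(uz)^2$ on $\{|z'|\ge u|z|/2\}$. On the complement, the density of $z'$ is at most $\phi(z/2)/v$. Both contributions are $\lesssim\omega(z)/u$. ∎

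The next lemma is where the number of visits enters.

**Lemma 4.** Let $1\le r\le\infty$. Consider an algorithm that visits each scenario at most $r$ times and has expected cost $N<\infty$ under $\mathbb P_0$. Let $\eta$ be bounded and odd, with $|\eta(x)|\le|x|^{-\beta_r}$, and put $\bar\eta=\int\eta f_0$. Let $\mathbb P_1$ be the model with density

$$f_1=f_0\,\big(1+\lambda(\eta-\bar\eta)\big),\qquad\text{where }\|\lambda(\eta-\bar\eta)\|_\infty\le\tfrac12.$$

Then $|\bar\eta|\lesssim1$, and the laws of the algorithm's transcript satisfy

$$\boxed{\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\lesssim\lambda^2N.}$$

*Proof.* The bound on $\bar\eta$ is Lemma 3.1 with $t=1$ and $z=\mu$.

Let $I$ be the set of visited scenarios. Let $t_{i,k}-1$ be the number of cash flows drawn in the first $k$ visits to scenario $i$, counting all its visits if there are fewer than $k$.

The algorithm's choices depend only on its own randomness and on past values, so they cancel from likelihood ratios. Under $\mathbb P_0$, the losses $X_i$ therefore remain independent given the transcript. From the end of the $k$-th visit to $i$ until the next one, the conditional law of $X_i$ is

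$$\mathcal N\big(z_{i,k}/\sqrt{t_{i,k}},\ 1/t_{i,k}\big),\qquad z_{i,k}=\frac{\mu+\text{sum of those cash flows}}{\sqrt{t_{i,k}}}.$$

In particular, $t_{i,0}=1$ and $z_{i,0}=\mu$. Note that $\mathbb E_0\sum_{i\in I}t_{i,k}\le2N$ for every $k$.

*Step 1. Reduction to a weighted moment.* The likelihood ratio of the transcript is $\prod_{i\in I}(1+x_i)$, where

$$x_i=\lambda\big(\mathbb E_0[\eta(X_i)\,|\,\text{transcript}]-\bar\eta\big).$$

Each $x_i$ is centered under $\mathbb P_0$, vanishes for $i\notin I$, and satisfies $|x_i|\le\frac12$. Since $\mathbb E_0|I|\le N$, the sum $\sum_ix_i$ is integrable and centered. Using $-\ln(1+x)\le-x+x^2$ and Lemma 3.1, we get

$$\mathrm{KL}\le\mathbb E_0\sum_{i\in I}x_i^2\lesssim\lambda^2(N+U_r),\qquad U_k=\mathbb E_0\sum_{i\in I}t_{i,k}^{\beta_k}\,\omega(z_{i,k}).$$

For $r=\infty$, we have $\beta_\infty=1$ and $\omega\le1$, so $U_\infty\le2N$. It remains to bound $U_k/N$ uniformly over finite $k$.

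*Step 2. Recursion over visits.* Condition on the transcript at the start of the $k$-th visit to $i$, including the chosen batch size. The Gaussian updating formula shows that $z_{i,k}$ has the law of

$$uz_{i,k-1}+\sqrt{u^2-1}\,\zeta,\qquad u=(t_{i,k}/t_{i,k-1})^{1/2}.$$

Lemma 3.2 then applies. If there is no $k$-th visit, then $u=1$ and $z_{i,k}=z_{i,k-1}$. Hence, with an absolute constant $C\ge1$,

$$U_k\le C\,\mathbb E_0\sum_{i\in I}t_{i,k}^{(1+a_k)/2}\,t_{i,k-1}^{1/2}\,\omega(z_{i,k-1}).$$

For $k=1$, we have $a_1=1$ and $t_{i,0}=1$, so $U_1\le2CN$.

For $k\ge2$, apply Hölder's inequality for the product of $\mathbb P_0$ and the counting measure, with exponents $2/(1+a_k)$ and $2/(1-a_k)$. Since $\omega\le1$ and

$$\frac1{1-a_k}=1+\frac1{2^k-2}=\beta_{k-1},$$

we obtain

$$U_k\le C\,(2N)^{(1+a_k)/2}\,U_{k-1}^{(1-a_k)/2}.$$

Thus $U_k/N\le2C\max(1,U_{k-1}/N)^{1/2}$. By induction, $U_k\le4C^2N$ for all $k$. ∎

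**Proof of the Lower Bounds.** Suppose that the target differs by at least $8\varepsilon$ between two admissible models. By Chebyshev's inequality, an estimator with RMSE at most $\varepsilon$ yields a test between them whose two error probabilities are at most $1/16$. Pinsker's inequality then gives $\mathrm{KL}\ge1$.

*Step 1. The bound $\varepsilon^{-2}$.* Replace $\mu$ by $\mu+K_0\varepsilon$, with $K_0$ a large constant. This moves each of $\xi_\star$, $\chi_\star$ and $m_\nu$ by at least $8\varepsilon$. Even if $X_i$ is revealed at the first visit to $i$, the chain rule gives $\mathrm{KL}\le N(K_0\varepsilon)^2/2$. Hence $N\gtrsim\varepsilon^{-2}$ for all three targets. This settles the ES.

*Step 2. The multiscale alternative.* For the VaR, take $\nu=0$. With constants $K_1,K_2$ to be chosen, set

$$\delta=K_2\,\varepsilon^{1/(1+s+\nu)},\qquad\Lambda=\Lambda_{r,\nu}(\delta),\qquad\lambda=K_1\varepsilon/\Lambda,$$

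and

$$\eta(x)=\operatorname{sign}(x)\,|x|^{-\beta_r}\,\kappa(x).$$

Here $\kappa$ is a smooth even cutoff with values in $[0,1]$. It equals $1$ for $2\delta\le|x|\le\frac12$, vanishes unless $\delta\le|x|\le1$, and satisfies $|\kappa^{(j)}(x)|\lesssim|x|^{-j}$ for $j\le\lceil s\rceil$. Define $f_1$ as in Lemma 4.

Since $f_0$ is bounded below on $[0,1]$ and $|\bar\eta|\lesssim1$, (1) gives

$$m_\nu(f_1)-m_\nu(f_0)=\lambda\Big(\int_0^1x^\nu\eta f_0\,dx-\bar\eta\,m_\nu(f_0)\Big)\ge\lambda(c\Lambda-C),$$

where $c,C>0$ do not depend on $K_1$ or $K_2$. Take $K_1=16A/c$.

*Step 3. Admissibility.* We have $\|\eta-\bar\eta\|_{C^s}\lesssim\delta^{-\beta_r-s}$, and $\Lambda\gtrsim\delta^{\nu-a_r/2}$ by (1). Therefore

$$\|\lambda(\eta-\bar\eta)\|_{C^s}\lesssim K_1\,\varepsilon\,\delta^{-1-s-\nu}=K_1K_2^{-1-s-\nu}.$$

Choose $K_2$ large enough that $f_1$ satisfies Assumption 1 and the hypothesis of Lemma 4. Then choose $\varepsilon_0$ so that $\delta\le1/8$. By (1), $\Lambda\asymp\Lambda_{r,\nu}(\varepsilon^{1/(1+s+\nu)})$.

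*Step 4. Conclusion.* If $\Lambda\le2C/c$, Step 1 already proves the claim. Otherwise,

$$m_\nu(f_1)-m_\nu(f_0)\ge8A\varepsilon.$$

For $\nu=0$, this reads $\mathbb P_1(X\le0)\le\alpha-8A\varepsilon$. As $f_1\le A$ on $[-2,2]$, the VaR under $\mathbb P_1$ is then at least $8\varepsilon$, while it is $0$ under $\mathbb P_0$. For either target, Lemma 4 gives $1\le\mathrm{KL}\lesssim\lambda^2N$, that is,

$$N\gtrsim\varepsilon^{-2}\Lambda^2.$$

This completes the proofs of Theorems 1 and 2. ∎

## Financial Case Study: Swap

**Model Setting.** The swap on a Black-Scholes rate studied in [3] has cash flow

$$\psi(Y,Z)=\sum_{i=2}^db_i\Big(Y\prod_{j<i}Z_j-1\Big),$$

where the $b_i$ are positive constants and $Y,Z_1,\dots,Z_{d-1}$ are independent lognormal variables of mean one. With $\bar b=\sum_ib_i$,

$$X=\bar b\,(Y-1),\qquad\operatorname{Var}(\psi(Y,Z)|Y)=cY^2$$

for a constant $c$. Thus $\sigma$ is a continuous function of $X$ with moments of all orders, and $X$ has a smooth positive density on $(-\bar b,\infty)$. After an affine change of units, Assumption 1 holds for every $s$, with $A$ depending on $s$.

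**Comparative Complexity Study.** With $s=1$, Theorem 1 gives the following orders.

| Rounds | $1$ | $2$ | $3$ | $4$ | $\ge\log_2\lvert\ln\varepsilon\rvert$ |
|---|---|---|---|---|---|
| VaR cost | $\varepsilon^{-5/2}$ | $\varepsilon^{-13/6}$ | $\varepsilon^{-29/14}$ | $\varepsilon^{-61/30}$ | $\varepsilon^{-2}\lvert\ln\varepsilon\rvert^2$ |

For $r=2$, the finest level uses about $\varepsilon^{-3/2}$ scenarios. The first round gives each of them about $\varepsilon^{-2/3}$ inner samples. A fraction of order $\varepsilon^{1/3}$ survives, and each survivor receives about $\varepsilon^{-1}$ samples in the second round. Each round costs $\varepsilon^{-13/6}$.

These are upper bounds for the swap. The lower bounds concern the whole class and black-box algorithms, so they leave room for methods that exploit how $\psi$ depends on $Y$. A larger $s$ also lowers the exponents, as higher-order bias expansions do in [9]. We have not optimized the constants or tested the schemes numerically.

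## Conclusion

For black-box simulation under Assumption 1 with a Lipschitz density, the minimax costs satisfy, for every fixed $2\le r<\infty$,

$$\boxed{\underbrace{\varepsilon^{-2}}_{\mathsf{ES},\ \text{one round}}\ \ll\ \underbrace{\varepsilon^{-2}|\ln\varepsilon|^2}_{\mathsf{VaR},\ \log_2|\ln\varepsilon|\text{ rounds or more}}\ \ll\ \underbrace{\varepsilon^{-2-\frac1{2^{r+1}-2}}}_{\mathsf{VaR},\ r\text{ rounds}}\ \ll\ \underbrace{\varepsilon^{-5/2}}_{\mathsf{VaR},\ \text{one round}}.}$$

On this class, the exponent $5/2$ obtained in [3] is the best possible with preassigned sample sizes. A second round removes two thirds of its excess over $2$, and each further round removes more than half of what remains.
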